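# Conflict Resolution by Induction

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof that the conflict resolution algorithm of Korovin, Tsiskaridze and Voronkov is correct and terminating on finite systems of non-strict linear inequalities over the rationals, for all choices of initial assignment, conflicts and values. We observe that a run in $n$ variables is a sequence of runs in $n-1$ variables, so the theorem can serve as its own induction hypothesis. This removes the two main ingredients of the original proof: the comparison with Fourier-Motzkin elimination and the loop invariant on the assignment.

## 1 Introduction

In this paper we reprove the main theorem of Korovin, Tsiskaridze and Voronkov [6], which states that their *conflict resolution algorithm* CRA decides solvability of systems of linear inequalities. The algorithm repairs an assignment one variable at a time. When two inequalities $x+p\ge 0$ and $-x+q\ge 0$ leave no room for $x$, it adds $p+q\ge 0$ and jumps back to an earlier variable.

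The proof in [6] follows the algorithm through its loops. It establishes an invariant on the assignment, deduces that no inequality is added twice, and bounds the inequalities that can be added by those of a complete Fourier-Motzkin elimination.

Our proof looks only at the last variable. After a conflict on this variable, the jump back lands exactly where a fresh run on the remaining variables would start its work. Thus CRA repeatedly calls itself with one variable fewer. By induction each call is correct and terminates, and each further call uses up a pair of input inequalities. No auxiliary lemmas are needed.

Section 2 fixes the notation. Section 3 contains the algorithm and the whole proof, and Section 4 compares this proof with the original one. Section 5 applies the argument to two variants of the algorithm. Earlier work is discussed in Section 6.

## 2 Preliminaries

We mostly follow the notation of [6]. Fix variables $x_1,\dots,x_n$, where $n\ge 0$. A *constraint* is an inequality $a_nx_n+\dots+a_1x_1+b\ge 0$ with rational coefficients. Its *level* is the largest $k$ with $a_k\ne 0$, or $0$ if there is none.

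Constraints are always kept *normalised*. One of level $0$ is written $\top$ if true and $\bot$ if false. One of level $k>0$ is scaled by a positive factor to the form $x_k+p\ge 0$ or $-x_k+q\ge 0$, where $p$ and $q$ involve only $x_1,\dots,x_{k-1}$. A *system* is a finite set $S$ of constraints. We write $S_{=k}$ for its constraints of level $k$ and $S_{<k}$ for those of lower levels.

An *assignment* $\sigma$ gives a rational value to each variable, and $p\sigma$ is the resulting value of $p$. We write $\sigma\models S$, and call $\sigma$ a *solution* of $S$, if it satisfies every constraint in $S$. Changing the value of $x_k$ to $v$ gives the assignment $\sigma^v_{x_k}$.

A *$k$-pair* of $S$ consists of two constraints $x_k+p\ge 0$ and $-x_k+q\ge 0$ in $S_{=k}$. Its *resolvent* is their sum $p+q\ge 0$, which is a consequence of the pair and has level below $k$. The pair is a *$k$-conflict* of $(S,\sigma)$ if $\sigma$ violates the resolvent, that is, if $-p\sigma>q\sigma$.

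Let $I(S,\sigma,k)$ be the set of rationals $v$ such that $\sigma^v_{x_k}\models S_{=k}$. It is the interval defined by the finitely many lower bounds $-p\sigma\le v$ and upper bounds $v\le q\sigma$ coming from $S_{=k}$. If there is no $k$-conflict, then no lower bound exceeds an upper bound, so this interval is non-empty.

## 3 The Conflict Resolution Algorithm

Algorithm 1 is CRA as defined in [6], with the same line numbers.

**Algorithm 1** (CRA). The input is a system $S$.

```
 1: if ⊥ ∈ S then return "unsatisfiable"
 2: σ := any assignment
 3: k := 1
 4: while k ≤ n do
 5:     if σ violates S_{=k} then
 6:         while (S,σ) has a k-conflict (x_k + p ≥ 0, −x_k + q ≥ 0) do
 7:             S := S ∪ {p + q ≥ 0}
 8:             k := the level of p + q ≥ 0
 9:             if k = 0 then return "unsatisfiable"
10:         end while
11:         set σ(x_k) to any value in I(S,σ,k)
12:     end if
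13:     k := k + 1
14: end while
15: return σ
```

Line 11 is reached only when there is no $k$-conflict, so a value is always available. A *run* is an execution with arbitrary choices at lines 2, 6 and 11.

*Example 1.* Consider the system

$$
\begin{array}{rl@{\qquad}rl}
x_3-x_2\ge 0 & (1) & -x_3+2\ge 0 & (3)\\
-x_3+x_2+x_1-1\ge 0 & (2) & x_2-x_1\ge 0 & (4)
\end{array}
$$

and start with all variables equal to $0$. The following run solves $S_{<3}$ three times.

- The initial assignment already satisfies $S_{<3}$. At level 3, constraints (1) and (2) conflict, and $x_1-1\ge 0$ is added.
- The run solves the new $S_{<3}$, say by $x_1=x_2=3$. Now (1) and (3) conflict, and $-x_2+2\ge 0$ is added.
- The run solves $S_{<3}$ once more, deriving $-x_1+2\ge 0$ on the way and choosing, say, $x_1=x_2=1$.

Both 3-pairs are now used up, so level 3 has no conflict. The run sets $x_3=1$ and returns a solution. ❏

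**Theorem 1** ([6, Theorem 1]). *Every run of CRA on a system $S_0$ terminates. If it returns "unsatisfiable", then $S_0$ has no solution. If it returns an assignment, then this assignment is a solution of $S_0$.*

*Proof.* Line 7 adds only consequences of $S$, so no run changes the solutions of its system. The answer "unsatisfiable" is given only when $\bot\in S$, since at line 9 the constraint just added is violated and has level $0$. Hence this answer is correct. We show by induction on $n$ that every run ends either with this answer or with a solution. For $n=0$ the only constraints are $\bot$ and $\top$, and the claim is clear. Let $n>0$.

While $k<n$, the algorithm uses neither $x_n$ nor $S_{=n}$. It therefore begins with a run of CRA on $S_{<n}$ in $n-1$ variables. Call such a run a *round*. By the induction hypothesis, a round either answers "unsatisfiable", which ends the whole run, or finishes with $k=n$ and $\sigma\models S_{<n}$. In the latter case the algorithm goes on to line 5, and there are two possibilities.

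(a) *There is no $n$-conflict.* Then $\sigma$ satisfies $S_{=n}$, either already or after line 11. That line changes only $x_n$, so $\sigma$ still satisfies $S_{<n}$. The algorithm returns a solution.

(b) *There is an $n$-conflict.* Then $\sigma$ violates $S_{=n}$, and line 7 adds the resolvent $c$ of some $n$-conflict. If $c$ is $\bot$, the run ends with "unsatisfiable". Otherwise it continues at line 6, with $k$ equal to the level of $c$. Now $c$ is the only constraint of $S_{<n}$ that $\sigma$ violates. A fresh run on $S_{<n}$ that chose $\sigma$ at line 2 would skip the levels below that of $c$ and reach line 6 in this very state. So what follows is another round.

No $n$-pair is resolved twice, because its resolvent stays in $S_{<n}$ and so holds at the end of every later round. No constraint of level $n$ is ever added, so there are only finitely many $n$-pairs. Hence there are only finitely many rounds, and the run ends in one of the ways described. ❏

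## 4 Comparison with the Original Proof

The proof in [6] rests on four facts.

1. Without a conflict there is a value for the current variable (Lemma 2 there).
2. The solutions of $S$ never change (Lemma 4).
3. At lines 4 and 6 we always have $\sigma\models S_{<k}$ (Lemma 6). Hence no constraint is added twice (Lemma 7).
4. Every constraint in $S$ occurs in the Fourier-Motzkin elimination of $S_0$, which produces a finite set (Lemma 5).

We keep the first two, which are immediate from the definitions. The other two each need an induction of their own: over the iterations of the algorithm for the invariant, and over the levels for the Fourier-Motzkin set.

Both are replaced by a single induction on the statement of the theorem. We need $\sigma\models S_{<k}$ only for $k=n$, where it is the induction hypothesis. We count only pairs of *input* constraints, so we never have to describe or bound what is derived inside a round. Termination and correctness of the returned assignment are obtained together. The step "no pair is resolved twice" is the idea of Lemma 7 of [6], applied at one level only.

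## 5 Extensions

Nothing in this section is needed for Theorem 1. We record two variants to which its proof carries over.

The first concerns *strict inequalities*, treated as suggested in [6, Section 7]. A resolvent is strict if at least one premise is, and a conflict is still a pair whose resolvent is violated. We only have to check that $I(S,\sigma,k)$ is non-empty when there is no $k$-conflict. Each constraint of $S_{=k}$ confines $x_k$ to an open or closed ray in $\mathbb Q$, and the two rays of a pair meet exactly when the pair is not a conflict. Rays of the same direction are nested, so only the smallest ray of each direction matters. The interval is therefore non-empty, and the proof of Theorem 1 applies unchanged.

The second allows *restarts*. After resolving a $j$-conflict with a resolvent other than $\bot$, the algorithm may do the following instead of returning to line 6. It replaces $S_{<j}$ by any system over $x_1,\dots,x_{j-1}$ with the same solutions, reorders these $j-1$ variables in any way, renormalises, and goes to line 1.

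**Theorem 2.** *Theorem 1 remains true when such restarts are allowed.*

*Proof.* Repeat the proof of Theorem 1, letting rounds be runs of the modified algorithm. A restart preserves the solutions of $S_{<n}$, keeps $x_n$ as the last variable, and leaves $S_{=n}$ unchanged. If $j<n$, it is a restart within the current round. If $j=n$, it begins a new round. The resolvent of an $n$-pair may now be removed, but it remains a consequence of $S_{<n}$. So it still holds at the end of every later round. ❏

For this variant the fourth fact of Section 4 is false. After the first conflict in Example 1, a restart may add $x_1+N\ge 0$ for any natural number $N$. Thus no finite set contains the constraints of all runs.

## 6 Related Work

The closest work is [6], to which the algorithm and Theorem 1 are due. McMillan, Kuehlmann and Sagiv [7] developed a related search for numerical assignments, and de Moura and Jovanović [4] developed the general MCSAT framework. Termination in MCSAT is obtained by requiring new literals to come from a finite basis, a requirement retained in the recent account [5]. For linear arithmetic with a fixed variable order, Fourier-Motzkin elimination supplies this basis, as it does in [6]; see Monniaux's survey [8]. Finite sets of conflicts attached to individual variables appear in the termination proof of Bromberger, Sturm and Weidenbach [3] for integer arithmetic.

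The pattern of our argument is classical in optimisation. In Benders decomposition [1] one solves a problem in fewer variables, adds a violated inequality from a finite list, and repeats. The process stops because no inequality can recur. Nested forms of this method are used for multistage problems, for instance by Birge [2]. We claim no novelty for this pattern, nor for induction on the number of variables. Our contribution is the observation that CRA, with its jumps back, already has this nested form, and the resulting proof. We know of no earlier proof of Theorem 1 along these lines.

## 7 Conclusions

A run of the conflict resolution algorithm is a sequence of runs in one variable fewer, with a new pair of input constraints resolved between any two consecutive ones. This yields correctness and termination by one induction. The argument uses only the outcome of the inner runs, so it also covers strict inequalities and the restarts of Section 5.
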